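\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,enumerate}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\overline\Omega}
\newcommand{\pair}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title[Repelling Weights for Three or More Objectives]{Repelling Scalarization Weights for Three or More Objectives: Perpetual Motion and a Uniform Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

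\begin{document}

\begin{abstract}
Consensus-based methods for multi-objective optimization spread their solutions by letting scalarization weights repel each other whenever the outcomes are close. We analyse this mechanism for $p\ge3$ smooth strongly convex objectives with a non-degenerate Pareto front. Each of $K$ swarms is assumed to solve its weighted sum problem exactly, the repulsion is of Gaussian or Morse type with a small range $r$, the number $Kr^{p-1}$ exceeds a large constant, and a repelling wall confines the weights to a smooth subdomain of the simplex. For an open and dense set of problems we prove that no equilibrium is stable and that, from almost every initial state, the weights move forever and are not uniformly distributed over the front at scale $r$. Their time-averaged squared density and their flux converge, after normalization, to the invariant law and the probability current of a reflected diffusion. We then show that both defects disappear if the weights are pushed along differences of outcomes instead of differences of weights. For analytic data every trajectory of this rule converges, and for almost every initial state the limit is asymptotically uniform with respect to surface measure on the selected part of the front.
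\end{abstract}

\maketitle

\section{Introduction}

When several goals conflict, an optimization method should return a finite list of compromises that represents all of them evenly. We study this task for the problem
\begin{equation}\tag{MOP}
\min_{x\in\rr^d} f(x)=(f_1(x),\dots,f_p(x)),
\end{equation}
and refer to \cite{Ehr} for background. A point is \emph{efficient} if no other point is at least as good in all objectives and better in one. The images of the efficient points form the \emph{Pareto front}. Let $\Lambda=\{\lambda\in\rr^p:\lambda_i>0,\ \sum_i\lambda_i=1\}$. For $\lambda\in\Lambda$, a minimizer $\bar x(\lambda)$ of the \emph{weighted sum} $f_\lambda=\sum_i\lambda_if_i$ is efficient, and we write $y(\lambda)=f(\bar x(\lambda))$. Evenly spaced weights do not in general produce evenly spaced outcomes \cite{DD}.

Klamroth, Stiglmayr and Totzeck \cite{KST} address this difficulty with $K$ interacting swarms. The $k$-th swarm minimizes $f_{\lambda^k}$ by Consensus-based Optimization (CBO) \cite{PTTM}, that is, its particles follow
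\[
\mathrm dX^{k,j}_t=-(X^{k,j}_t-v^k_t)\dd t+\sigma\diag(X^{k,j}_t-v^k_t)\dd B^{k,j}_t,
\]
where $v^k_t$ is the mean of the swarm with Gibbs weights $\e^{-\alpha f_{\lambda^k}}$. The analysis of diversity in \cite{KST} takes place in the mean-field case $\alpha=\infty$, where $v^k$ is identified with $\bar x(\lambda^k)$. We use this idealization throughout. With $y^k=y(\lambda^k)$, the repulsive part of the weight adaption then reads
\begin{equation}\label{eq:rule}
\frac{\mathrm d}{\mathrm dt}\lambda^k\ \propto\ \sum_{\ell\ne k}\psi\Big(\frac{|y^k-y^\ell|}{r}\Big)\,\frac{\lambda^k-\lambda^\ell}{|\lambda^k-\lambda^\ell|^{\gamma}} .
\end{equation}
The outcomes determine the strength of the force and the weights determine its direction. Two versions appear in \cite{KST}. The Morse version has $\psi(s)=\e^{-s}$ and $\gamma=1$, and is applied there to logarithmic weights. The Gaussian version has $\psi(s)=\e^{-s^2}$ and $\gamma=0$. Borghi, Herty and Pareschi \cite[(3.8)]{BHP} propose \eqref{eq:rule} with $\gamma=1$ and Chebyshev scalarizations as a heuristic for uniform approximation with more than two objectives; see also \cite{Bor}.

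The analysis of the weight adaption in these papers concerns two objectives. Theorem~5 of \cite{KST} asserts convergence to separated points for nearest neighbour interactions under structural assumptions, and \cite{BHP} identifies a gradient flow for a linear front. More recent methods steer the weights by other mechanisms \cite{SURF,SURFACE,TTS}. Minimizers of suitable Riesz energies are known to be asymptotically uniform \cite{HS}, but this says nothing about the states that a given dynamics reaches. We are not aware of a result on \eqref{eq:rule} for $p\ge3$ when each swarm interacts with many others.

The goal of this paper is to decide whether \eqref{eq:rule} settles at a uniform approximation in that situation. We consider smooth strongly convex problems with a non-degenerate front, a small range $r$, and $Kr^{p-1}$ above a large constant. A repelling wall keeps the weights in a smooth subdomain of $\Lambda$. The answer is negative. For a generic problem and almost every initial state, the weights never come to rest, and their density at scale $r$ is not uniform on the front (Theorems~\ref{thm:motion} and~\ref{thm:generic}). For the Gaussian rule the motion already occurs when the objectives are the squared distances to the vertices of a non-equilateral triangle. We also identify what happens instead (Theorem~\ref{thm:limit}). Finally, we show that a change in the direction of the force achieves the original aim for every $p\ge3$: for analytic data the weights converge, and for almost every initial state the outcomes are asymptotically equidistributed (Theorem~\ref{thm:uniform}).

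The reason for the failure is mechanical. Swarms with many neighbours behave like a fluid, whose stress is a scalar multiple of a matrix $M(\lambda)$ fixed by the front. A fluid at rest must satisfy $p-1$ balance equations with this single scalar, which is generically impossible for $p\ge3$. The main difficulty is that finitely many swarms could form clusters, stripes or crystals and carry other stresses. We exclude this by observing that such patterns would expand volume in a bounded phase space. As a result, no mean-field limit in $K$ has to be taken before $t\to\infty$.

Several ingredients are classical. The sign of the mean phase space divergence is Ruelle's positivity of entropy production \cite{Rue}. Our use of it is a finite particle counterpart of the entropy estimates for porous medium limits of repelling particles \cite{Oel,LM}. The stress is that of Irving and Kirkwood \cite{IK}, and the last step of the uniformity proof is a lemma of Allard \cite{All}.

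Section~\ref{sec:setting} introduces the dynamics and excludes microstructure. Section~\ref{sec:old} treats the rule \eqref{eq:rule}, and Section~\ref{sec:new} treats the modified rule.

\section{Repelling weights for convex multi-objective problems}\label{sec:setting}

\subsection{Assumptions and weight dynamics}
Let $n=p-1$ and $\one=(1,\dots,1)$. We identify the affine hull of $\Lambda$ isometrically with $\one^\perp\cong\rr^n$ through $w=\lambda-\one/p$. All derivatives with respect to weights are taken in this plane. We assume the following.
\begin{enumerate}[({A}1)]
\item We have $p\ge3$, and each $f_i\in C^\infty(\rr^d)$ is strongly convex.
\item The set $\Omega$ is open, connected and smoothly bounded, with $\Om\subset\Lambda$. The function $\phi$ is smooth near $\Om$ and positive in $\Omega$, and $\phi=0$, $\nabla\phi\ne0$ on $\partial\Omega$.
\item The Jacobian $Df(\bar x(\lambda))$ has its largest possible rank $p-1$ for all $\lambda\in\Om$.
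\end{enumerate}
For instance, $\phi=\prod_i\lambda_i-\delta$ defines domains that exhaust $\Lambda$ as $\delta\to0$.

Differentiating $\nabla f_\lambda(\bar x(\lambda))=0$ gives $Dy\,z=-Df(\nabla^2f_\lambda)^{-1}Df^\top z$. The matrix $Df(\nabla^2f_\lambda)^{-1}Df^\top$ is positive semidefinite, and its kernel is $\rr\lambda$ near $\Om$. Hence $h(\lambda)=\min f_\lambda$ has a positive definite matrix $H=-D^2h$ near $\Om$, and
\begin{equation}\label{eq:g}
Dy\,z=-Hz+(w\cdot Hz)\one,\qquad g:=Dy^\top Dy=H^2+p\,Hw\otimes Hw .
\end{equation}
Moreover $(\lambda-\lambda')\cdot(y(\lambda)-y(\lambda'))<0$ for distinct $\lambda,\lambda'\in\Om$, so $y$ is a bi-Lipschitz embedding of $\Om$. We write $|z|_g^2=z\cdot g(\lambda)z$. The normalized surface measure on $y(\Omega)$ corresponds to the density of weights
\[
u_*=\frac{\sqrt{\det g}\;1_\Omega}{\int_\Omega\sqrt{\det g}\dd\lambda}.
\]

For $\lambda,\lambda'\in\Om$ abbreviate $y=y(\lambda)$, $y'=y(\lambda')$, $z=(\lambda-\lambda')/r$ and $s=|y-y'|/r$. Let $\Pi_\lambda v=v-(\one\cdot v)\lambda$. We consider three pair forces:
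\begin{align}
F(\lambda,\lambda')&=r^{-n-1}\,\e^{-s^2}\,z, & B&=I,\tag{G}\\
F(\lambda,\lambda')&=r^{-n-1}\,\e^{-s}\,z/|z|, & B&=I,\tag{M}\\
F(\lambda,\lambda')&=-2r^{-n-2}\,\e^{-s^2}\,\Pi_\lambda(y-y'), & B&=H^{-1}.\tag{D}
\end{align}
The first two are the Gaussian and Morse versions of \eqref{eq:rule}. The third acts along the difference of outcomes. The dynamics is
\begin{equation}\label{eq:dyn}
\dot\lambda^k=\frac1K\sum_{\ell\ne k}F(\lambda^k,\lambda^\ell)+(b\,B\nabla\phi)(\lambda^k),\qquad b=r^{-n-2}\e^{-\phi/r},\qquad k=1,\dots,K .
\end{equation}
The last term is the wall. It is negligible outside a layer of width $O(r\log(1/r))$. It replaces the projection used in \cite{BHP} and the assumption in \cite{KST} that the weights stay away from the boundary.

Below, $c,C>0$ are independent of $r$, $K$ and the state. By Taylor's formula,
\begin{equation}\label{eq:taylor}
s\ge c|z|,\qquad \big|(y-y')/r-Dy(\lambda)z\big|\le Cr|z|^2 .
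\end{equation}
Therefore all three forces satisfy
\begin{equation}\label{eq:F}
|F(\lambda,\lambda')|\le Cr^{-n-1}\e^{-c|z|},\qquad |F(\lambda,\lambda')+F(\lambda',\lambda)|\le Cr^{-n}\e^{-c|z|}.
\end{equation}

\subsection{Well-posedness and long-time averages}
Let $\mathcal O=\Omega^K$. For (M) we remove the states in which two weights coincide. Let $\Div$ denote the divergence in $\rr^{nK}$ of the vector field in \eqref{eq:dyn}. A \emph{long-time average} $\E$ of a trajectory $L(t)=(\lambda^1(t),\dots,\lambda^K(t))$ is the expectation under a weak limit point of $\frac1T\int_0^T\delta_{L(t)}\dd t$ as $T\to\infty$.

\begin{lemma}\label{lem:liouville}
For small $r$ and every $K$, each solution of \eqref{eq:dyn} that starts in $\mathcal O$ stays in $\mathcal O$ for all $t\ge0$, and the vector field is smooth near the closure of the trajectory. For Lebesgue almost every initial state, all long-time averages satisfy $\E\Div\le0$.
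\end{lemma}

\begin{proof}
If $\lambda^k\in\partial\Omega$, then \eqref{eq:F} gives $\nabla\phi\cdot\dot\lambda^k\ge cr^{-n-2}-Cr^{-n-1}>0$. So no weight reaches $\partial\Omega$. For (M), write $F=r^{-n-1}z/|z|+R$. The remainder $R=r^{-n-1}(\e^{-s}-1)z/|z|$ is Lipschitz and vanishes for $z=0$. Since $z\mapsto z/|z|$ is monotone,
\[
\frac{\mathrm d}{\mathrm dt}|\lambda^k-\lambda^\ell|\ge\frac{2}{K}r^{-n-1}-C(r)\,|\lambda^k-\lambda^\ell| .
\]
Thus all distances stay bounded away from zero.

The flow at time $N\in\mathbb N$ maps $\mathcal O$ injectively into itself. By Liouville's formula,
\[
\int_{\mathcal O}\exp\Big(\int_0^N\Div(L(t))\dd t\Big)\dd L(0)\le|\mathcal O| .
\]
Markov's inequality and the Borel--Cantelli lemma show that, for almost every $L(0)$, we have $\int_0^N\Div\dd t\le2\log N$ for all large $N$. As $\Div$ is continuous on the closure of the trajectory, the claim follows.
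\end{proof}

We call these initial states \emph{regular}. An \emph{admissible sequence} consists of parameters with
\[
r_j\to0,\qquad K_jr_j^n\to\infty,
\]
together with a regular initial state and one of its long-time averages for each $j$. We usually omit the index $j$. The time derivative of a smooth function of the state has long-time average zero.

\subsection{Sums over pairs of swarms}
Let $\eta$ be the standard Gaussian density on $\rr^n$, $\eta_r=r^{-n}\eta(\cdot/r)$ and $G=\eta*\eta$. The \emph{density of the weights at scale $r$} is
\[
u=\frac1K\sum_k\eta_r(\cdot-\lambda^k),\qquad\text{and we put}\qquad P=\|u\|_{L^2}^2,\qquad D=r^2\|\nabla u\|_{L^2}^2 .
\]
A small ratio $D/P$ means that there is no structure on the scale of the interaction. For a kernel $\Theta(\lambda,z)$ define
\[
\pair\Theta=\frac1{K^2r^n}\sum_{k,\ell}\Theta\Big(\lambda^k,\frac{\lambda^k-\lambda^\ell}{r}\Big),\qquad
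\|\Theta\|=\sum_{a\in\mathbb Z^n}\ \sup_{\lambda,\ z\in a+[0,1]^n}|\Theta(\lambda,z)| .
\]
The sum includes $k=\ell$, so that $P=\pair G$ and $D=\pair{-\Delta G}$. Let $\mathcal W$ be the space of continuous kernels with $\|\Theta\|<\infty$. Kernels are tacitly multiplied by a fixed cutoff in $\lambda$ that equals one near $\Om$. We set $\bar\Theta(\lambda)=\int\Theta(\lambda,z)\dd z$.

\begin{lemma}\label{lem:pairs}
Let $\Theta\in\mathcal W$. The following statements hold uniformly in $K$, $r\le1$ and the state.
\begin{enumerate}[(i)]
\item $P\ge c_0>0$ and $|\pair\Theta|\le C\|\Theta\|P$.
\item For each $\eps>0$ there is $C_\eps$ such that every bounded Lipschitz function $\chi(\lambda)$ satisfies
\[
\Big|\pair{\chi\Theta}-\int\chi\bar\Theta u^2\dd\lambda\Big|\le\|\chi\|_\infty\big(\eps P+C_\eps\sqrt{PD}\big)+C_\eps r\big(\|\chi\|_\infty+\Lip\chi\big)P .
\]
\item If $\Theta(\lambda,\cdot)$ has a non-negative Fourier transform for every $\lambda\in\Om$, then $\pair\Theta\ge-o(1)P$ as $r\to0$.
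\end{enumerate}
\end{lemma}

\begin{proof}
(i) Partition $\rr^n$ into cubes $Q$ of side $r$, and let $N_Q$ count the weights in $Q$. By the Cauchy--Schwarz inequality, at most $C\sum_QN_Q^2$ pairs have $(\lambda^k-\lambda^\ell)/r$ in a given unit cube. Since $G\ge c$ on $[-1,1]^n$, we have $\sum_QN_Q^2\le CK^2r^nP$. Since only $Cr^{-n}$ cubes meet $\Om$, we also have $\sum_QN_Q^2\ge cK^2r^n$.

(ii) Finite sums of kernels $\chi_0(\lambda)G(z-z_0)$ with smooth $\chi_0$ are dense in $\mathcal W$. Indeed, first approximate $\Theta$ by a finite sum of products whose $z$-factors are Schwartz functions with compactly supported Fourier transform. Each such factor is the convolution of $G$ with a Schwartz function, and the Riemann sums of this convolution converge in $\|\cdot\|$. By (i), it therefore suffices to treat one such kernel. With $\tilde\chi=\chi\chi_0$,
\[
\pair{\tilde\chi\,G(\cdot-z_0)}=\int\tilde u(\lambda)\,u(\lambda-rz_0)\dd\lambda,\qquad \tilde u=\frac1K\sum_k\tilde\chi(\lambda^k)\eta_r(\cdot-\lambda^k).
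\]
We have $|\tilde u|\le\|\tilde\chi\|_\infty u$ and $\|u(\cdot-rz_0)-u\|_{L^2}\le|z_0|\sqrt D$. Applying (i) to the self-convolution of $|z|\eta(z)$ gives $\|\tilde u-\tilde\chi u\|_{L^2}\le Cr\Lip(\tilde\chi)\sqrt P$. This proves (ii).

(iii) Choose finitely many smooth $\chi_i$ with $\sum_i\chi_i^2=1$ on $\Om$, supported in balls of radius $\delta$ around points $a_i\in\Om$. By (i), replacing $\Theta$ by $\sum_i\chi_i(\lambda)^2\Theta(a_i,z)$ changes $\pair\Theta$ by $o(1)P$ as $\delta\to0$. For fixed $\delta$, replacing $\chi_i(\lambda^k)^2$ by $\chi_i(\lambda^k)\chi_i(\lambda^\ell)$ changes the sum by $o(1)P$ as $r\to0$. The resulting sum is non-negative, because each $\Theta(a_i,\cdot)$ is positive definite.
\end{proof}

\subsection{Absence of microstructure}
The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:main}
For each of the rules (G), (M), (D) and every admissible sequence,
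\[
\frac{\E D}{\E P}\to0\qquad\text{and}\qquad\frac1{\E P}\,\E\Big[\frac1K\sum_k(b\,\phi)(\lambda^k)\Big]\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the wall.} Let $W=\frac1K\sum_kb(\lambda^k)$. The time derivative of $\frac1K\sum_k\phi(\lambda^k)$ has average zero. After symmetrizing in $k$ and $\ell$, its pair part is at most $CP$ in absolute value, by \eqref{eq:F} and Lemma~\ref{lem:pairs}(i). Its wall part is $\frac1K\sum_k(b\,\nabla\phi\cdot B\nabla\phi)(\lambda^k)$. Near $\partial\Omega$ we have $\nabla\phi\cdot B\nabla\phi\ge c$, and elsewhere $b\le1$ for small $r$. Hence
\begin{equation}\label{eq:wall}
\E W\le C\,\E P .
\end{equation}
Since $b\phi\le\sqrt r\,b+o(1)$ uniformly on $\Om$, the second assertion follows.

\emph{Step 2: the divergence of the pair force.} Differentiation and \eqref{eq:taylor} give
\[
r^{n+2}\dv_\lambda F(\lambda,\lambda')=q(\lambda,z)+O(r\e^{-c|z|})\qquad(z\ne0),
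\]
where $q$ is, for (G), (M) and (D) respectively,
\[
\dv_z\big(z\e^{-|z|_g^2}\big),\qquad \frac{n-1-|z|_g}{|z|}\,\e^{-|z|_g},\qquad -B:D_z^2\,\e^{-|z|_g^2}.
\]
We claim that there are kernels $q^\sigma\in\mathcal W$, $0<\sigma\le1$, and a continuous function $\mathsf q\ge0$ that is positive on $\rr^n\setminus\{0\}$, such that for all $\lambda\in\Om$
\begin{equation}\label{eq:qsigma}
q\ge q^\sigma-C\sqrt\sigma\,\e^{-c|z|},\qquad \widehat{q^\sigma}(\lambda,\omega)\ge\mathsf q(\omega).
\end{equation}
For a positive definite matrix $A$, the function $\dv_z(z\e^{-z\cdot Az})$ has the Fourier transform
\begin{equation}\label{eq:FT}
\tfrac12\pi^{n/2}(\det A)^{-1/2}\,(\omega\cdot A^{-1}\omega)\,\e^{-\omega\cdot A^{-1}\omega/4}.
\end{equation}
So $q^\sigma=q$ works for (G). It also works for (D), where $\hat q$ is $\omega\cdot B\omega$ times a Gaussian.

For (M) take $q^\sigma=\dv_z\big(z\,\e^{-|z|_g}/(|z|+\sigma)\big)$. The function $\e^{-t}$, $t\ge0$, is a positive mixture of the functions $\e^{-at^2}$, $a>0$, and $(|z|+\sigma)^{-1}=\int_0^\infty\e^{-\sigma\tau}\e^{-\tau|z|}\dd\tau$. Hence $\e^{-|z|_g}/(|z|+\sigma)$ is a positive mixture of Gaussians $\e^{-z\cdot Az}$, with a mixing measure that increases as $\sigma$ decreases. By \eqref{eq:FT}, $\widehat{q^\sigma}\ge\widehat{q^1}>0$ for $\omega\ne0$, and we take $\mathsf q=\min_{\lambda\in\Om}\widehat{q^1}$. With $\vartheta=\sigma/(|z|+\sigma)$, a direct computation gives
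\[
q-q^\sigma=\frac{\e^{-|z|_g}}{|z|}\,\vartheta\,\big(n-2+\vartheta-|z|_g\big).
\]
As $n\ge2$, this is non-negative unless $\vartheta<|z|_g$. In that case $\vartheta^2\le|z|_g\,\sigma/|z|\le C\sigma$, so $q-q^\sigma\ge-C\sqrt\sigma\,\e^{-|z|_g}$. This proves \eqref{eq:qsigma}.

\emph{Step 3: conclusion.} We have $\dv(bB\nabla\phi)\ge-Cb/r$. Adding and subtracting the terms $k=\ell$, we obtain
\[
\frac{r^2}K\Div\ge\pair{q^\sigma}-\frac{C_\sigma}{Kr^n}-C(r+\sqrt\sigma)P-CrW .
\]
Lemma~\ref{lem:liouville}, \eqref{eq:wall} and $P\ge c_0$ yield $\E\pair{q^\sigma}\le(C\sqrt\sigma+o(1))\E P$. Given $\eps>0$, choose $C_\eps$, independent of $\sigma$, such that
\[
|\omega|^2\e^{-|\omega|^2}\le C_\eps\mathsf q(\omega)+\eps\,\e^{-|\omega|^2/2}\qquad\text{for all }\omega .
\]
Then Lemma~\ref{lem:pairs}(iii) applies to $C_\eps q^\sigma+\eps\eta+\Delta G$ and gives
\[
\E D\le C_\eps\E\pair{q^\sigma}+(C\eps+o(1))\E P\le\big(C_\eps C\sqrt\sigma+C\eps+o(1)\big)\E P .
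\]
Let first $j\to\infty$, then $\sigma\to0$, and finally $\eps\to0$.
\end{proof}

\section{Long-time behaviour of the Gaussian and Morse rules}\label{sec:old}

In this section the force is (G) or (M), with $\psi$ and $\gamma$ as in \eqref{eq:rule}.

\subsection{The limit of many swarms}
Put $m=n+2-\gamma$ and define the positive definite matrix
\begin{equation}\label{eq:M}
M(\lambda)=\frac12\int_{\rr^n}\psi(|z|_g)\frac{z\otimes z}{|z|^\gamma}\dd z
=c_\psi\int_{S^{n-1}}\frac{\theta\otimes\theta}{(\theta\cdot g\theta)^{m/2}}\dd\theta ,
\end{equation}
where $c_\psi=\frac12\int_0^\infty\psi(t)t^{m-1}\dd t$. Let $\nu$ be the outer normal of $\Omega$. The following standard fact characterizes the invariant law of the diffusion with generator $M:D^2$ and normal reflection.

\begin{lemma}\label{lem:neumann}
There is exactly one probability measure $\varpi$ on $\Om$ with
\begin{equation}\label{eq:inv}
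\int M:D^2\varphi\dd\varpi=0\qquad\text{for all }\varphi\in C^\infty(\Om)\text{ with }\partial_\nu\varphi=0 .
\end{equation}
It has full support. In $\Omega$ it has a smooth density, which solves $\dv\dv(\varpi M)=0$.
\end{lemma}

\begin{proof}
The Neumann problem for $M:D^2$ obeys the Fredholm alternative in H\"older spaces, and its solutions are smooth for smooth data \cite[Section~6.7]{GT}. By the strong maximum principle and Hopf's lemma, the kernel consists of the constants, and no non-negative right-hand side other than $0$ is attained. So for each $\zeta\in C^\infty(\Om)$ there is exactly one constant $c(\zeta)$ such that $M:D^2\varphi=\zeta-c(\zeta)$, $\partial_\nu\varphi=0$ is solvable. The functional $c$ is linear, $c(1)=1$, and $c(\zeta)>0$ if $0\le\zeta\not\equiv0$. It is therefore a probability measure of full support, and it is the only one that satisfies \eqref{eq:inv}. Interior smoothness follows from elliptic regularity.
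\end{proof}

\begin{theorem}[Limit law]\label{thm:limit}
Let (A1)--(A3) hold and let the force be (G) or (M). Along every admissible sequence, the probability measures $\E[u^2]\dd\lambda/\E P$ converge weakly to $\varpi$. Moreover, for every vector field $\xi\in C^\infty(\Om;\rr^n)$ tangent to $\partial\Omega$,
\begin{equation}\label{eq:flux}
\frac1{\E P}\,\E\Big[\frac1K\sum_k\xi(\lambda^k)\cdot\dot\lambda^k\Big]\longrightarrow\int M:D\xi\dd\varpi .
\end{equation}
In particular, the normalized mean flux of the weights converges to $-\dv(\varpi M)$ in the sense of distributions in $\Omega$.
\end{theorem}

\begin{proof}
The mass of $u^2$ outside any neighbourhood of $\Om$ tends to zero. So a subsequence of the measures converges to a probability measure $\varpi'$ on $\Om$. The force is antisymmetric. Hence, by \eqref{eq:taylor} and Lemma~\ref{lem:pairs}(i), the pair part of $\frac1K\sum_k\xi(\lambda^k)\cdot\dot\lambda^k$ equals
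\[
\frac1{2K^2}\sum_{k\ne\ell}\big(\xi(\lambda^k)-\xi(\lambda^\ell)\big)\cdot F(\lambda^k,\lambda^\ell)=\pair\Theta+O(rP),\qquad
\Theta=\psi(|z|_g)\frac{z\cdot D\xi\,z}{2|z|^\gamma}.
\]
Here $\Theta\in\mathcal W$ and $\bar\Theta=M:D\xi$. Lemmas~\ref{lem:pairs}(ii) and~\ref{lem:main}, together with $\E\sqrt{PD}\le\sqrt{\E P\,\E D}$, give $\E\pair\Theta/\E P\to\int M:D\xi\dd\varpi'$. Since $\xi$ is tangent, $|\xi\cdot\nabla\phi|\le C\phi$, and the wall part is $o(\E P)$ on average by Lemma~\ref{lem:main}. This proves \eqref{eq:flux} with $\varpi'$ in place of $\varpi$.

For $\xi=\nabla\varphi$ with $\partial_\nu\varphi=0$, the left-hand side of \eqref{eq:flux} is the average of a time derivative and vanishes. Thus $\varpi'$ satisfies \eqref{eq:inv}, and $\varpi'=\varpi$.
\end{proof}

\subsection{Perpetual motion and non-uniformity}
Two local quantities decide the behaviour. They are computed from the front and do not involve the wall:
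\[
\beta=M^{-1}\dv M,\qquad \Gamma=\dv\dv\big((\det g)\,M\big).
\]
We regard $\beta$ as a one-form, so that $\mathrm d\beta$ has the entries $\partial_i\beta_j-\partial_j\beta_i$.

\begin{theorem}[Perpetual motion]\label{thm:motion}
Let (A1)--(A3) hold and let the force be (G) or (M).
\begin{enumerate}[(a)]
\item Let $O\subset\Omega$ be an open ball on which $\mathrm d\beta\not\equiv0$. There are $r_0,N_0,\kappa>0$ such that for $r\le r_0$, $K\ge N_0r^{-n}$ and almost every initial state
\[
\liminf_{T\to\infty}\frac1T\int_0^T\frac1K\sum_k1_O(\lambda^k)\,|\dot\lambda^k|\dd t\ge\kappa .
\]
In particular, neither $(\lambda^k(t))_k$ nor $(y^k(t))_k$ converges, and no equilibrium of \eqref{eq:dyn} in $\mathcal O$ is Lyapunov stable.
\item Let $\Gamma\not\equiv0$ in $\Omega$. There are $r_0,N_0,\kappa>0$ such that for $r\le r_0$, $K\ge N_0r^{-n}$ and almost every initial state
\[
\liminf_{T\to\infty}\frac1T\int_0^T\|u-u_*\|_{L^2}^2\dd t\ge\kappa .
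\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $\dv(\varpi M)=0$ in $O$, that is, $\nabla\varpi=-\varpi\beta$. Integrating along segments shows that $\varpi$ is either identically zero or everywhere positive in $O$. The first case contradicts full support. In the second case $\beta=-\nabla\log\varpi$ is closed, contrary to the assumption. So there is $\xi\in C_c^\infty(O;\rr^n)$ with $|\xi|\le1$ and $J=\int M:D\xi\dd\varpi>0$.

Put $\kappa=c_0J/2$. If no suitable $r_0,N_0$ existed, there would be an admissible sequence with $\E[\frac1K\sum_k\xi(\lambda^k)\cdot\dot\lambda^k]\le\kappa$. This contradicts \eqref{eq:flux} and $P\ge c_0$.

Along a convergent trajectory the speed tends to zero, by Lemma~\ref{lem:liouville}. Near a Lyapunov stable equilibrium, an open set of initial states would keep its speed below $\kappa/2$ for all times. Both contradict the bound. The statement on the outcomes follows because $y$ is an embedding.

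(b) Otherwise there is an admissible sequence with $\E\|u-u_*\|^2_{L^2}\to0$. Then $\E[u^2]\to u_*^2$ in $L^1$, and Theorem~\ref{thm:limit} shows that $\varpi$ is a positive multiple of $\det g$ in $\Omega$. By Lemma~\ref{lem:neumann}, $\Gamma\equiv0$.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:limit} and~\ref{thm:motion} use only that $n\ge2$ and that $y$ is a smooth embedding of $\Om$. They therefore also apply to Chebyshev scalarizations as in \cite{BHP}, convex or not, whenever the map from weights to outcomes has this property.
\end{remark}

\begin{remark}
Two objectives give no warning of these effects. For $n=1$ every one-form is closed, and formula \eqref{eq:M} with $\gamma=1$ makes $(\det g)M$ constant. Both obstructions then vanish identically.
\end{remark}

For $p\ge3$ the hypotheses of Theorem~\ref{thm:motion} are the typical case.

\begin{theorem}[Genericity]\label{thm:generic}
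Let $\Omega$ satisfy (A2) and contain $\one/p$. Equip the set of all $f$ satisfying (A1) and (A3) with the topology of locally uniform convergence of all derivatives. The problems with $\mathrm d\beta(\one/p)\ne0$ and $\Gamma(\one/p)\ne0$, for both (G) and (M), form an open and dense subset.
\end{theorem}

\begin{proof}
By \eqref{eq:g} and \eqref{eq:M}, the values of $\mathrm d\beta$ and $\Gamma$ at $w=0$ are real analytic functions of the $4$-jet of $h$ at $0$. They are defined on the connected set of jets with $H(0)>0$. The jet depends continuously on $f$, which gives openness. We show next that neither function vanishes identically. The factor $c_\psi$ plays no role and is dropped.

Let $H(0)=\diag(h_1,\dots,h_n)$, and put at $w=0$
\[
M_i=\int\theta_i^2\,(\theta\cdot g\theta)^{-m/2}\dd\theta,\qquad T_{ij}=\int\theta_i^2\theta_j^2\,(\theta\cdot g\theta)^{-m/2-1}\dd\theta .
\]
Add $-w_1^3w_2/6$ to $h$. Up to $O(|w|^3)$, this changes $\theta\cdot g\theta$ by $2h_1w_1w_2\theta_1^2+(h_1+h_2)w_1^2\theta_1\theta_2$. To the same order, the only entries of $M$ that change are
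\[
\delta M_{ii}=-mh_1T_{1i}\,w_1w_2,\qquad \delta M_{12}=\delta M_{21}=-\tfrac m2(h_1+h_2)T_{12}\,w_1^2 .
\]
Consequently, $\partial_1\beta_2-\partial_2\beta_1$ changes at $w=0$ by
\begin{equation}\label{eq:symbol}
m\Big(\frac{h_1T_{11}}{M_1}-\frac{(2h_1+h_2)T_{12}}{M_2}\Big).
\end{equation}
Take $h_2=\sqrt{1+\eps}$ and $h_i=1$ for $i\ne2$, so that $\theta\cdot g\theta=1+\eps\theta_2^2$. On the sphere, the mean of $\theta_2^2$ with respect to the weights $\theta_1^2$, $\theta_2^2$, $\theta_1^4$, $\theta_1^2\theta_2^2$ is $\frac1{n+2}$, $\frac3{n+2}$, $\frac1{n+4}$, $\frac3{n+4}$, respectively. Therefore
\[
\frac{T_{11}M_2}{T_{12}M_1}=3+3\eps\Big(\frac{m+2}{n+4}-\frac m{n+2}\Big)+O(\eps^2)=3+\frac{6\gamma\,\eps}{(n+2)(n+4)}+O(\eps^2).
\]
The coefficient of $\eps$ is at most $1/4$, whereas $2h_1+h_2=3+\eps/2+O(\eps^2)$. So \eqref{eq:symbol} is non-zero for small $\eps>0$.

Now let $H(0)=I$ and add $-w_1^4/12$ to $h$. Up to $O(|w|^3)$, only $g_{11}$ changes, namely by $2w_1^2$. Then $\Gamma(0)$ changes by $2M_1\big(2-\frac{3m}{n+2}\big)$. The bracket equals $-1$ for $\gamma=0$ and $\frac{1-n}{n+2}$ for $\gamma=1$, so it is non-zero. The jets at which one of the functions vanishes thus form a nowhere dense set.

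Finally, replace each $f_i$ by $f_i+\varphi$ with a small $\varphi\in C_c^\infty(\rr^d)$. This preserves (A1) and (A3). By the envelope theorem, the derivative of $h$ in the direction $\varphi$ is $\varphi\circ\bar x$. Since $y=f\circ\bar x$ is an immersion, so is $\bar x$, and the $4$-jet of $\varphi\circ\bar x$ at $0$ can be prescribed. Apply the inverse function theorem on a suitable finite-dimensional space of functions $\varphi$. It shows that arbitrarily small perturbations realize a full neighbourhood of the given jet. This proves density.
\end{proof}

\subsubsection{Example: squared distances}
Let $f_i(x)=|x-c_i|^2$ with affinely independent centres $c_1,\dots,c_p$. Then $\bar x(\lambda)=\sum_i\lambda_ic_i$, and (A1) and (A3) hold. The matrix $H$ is constant, with $z\cdot Hz=2|\sum_iz_ic_i|^2$ for $z\in\one^\perp$. It is a multiple of the identity exactly when the centres form a regular simplex.

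For the rule (G), the matrix $M$ is a constant multiple of $g^{-1}/\sqrt{\det g}$. Summing over repeated indices, we get
\[
\beta_i=-\partial_i\log\det g-g^{jk}\,\partial_{jk}y\cdot\partial_iy .
\]
By \eqref{eq:g} we have $\partial_{jk}y=H_{jk}\one$, $\one\cdot\partial_iy=p(Hw)_i$ and
\[
\tr(g^{-1}H)=\tr H^{-1}-\frac{p\,w\cdot H^{-1}w}{1+p|w|^2}.
\]
It follows that
\[
\mathrm d\beta=\frac{p^2}2\,\mathrm d\Big(\frac{w\cdot H^{-1}w}{1+p|w|^2}\Big)\wedge\mathrm d(w\cdot Hw).
\]
This form is real analytic on $\rr^n$, and its lowest order term at $0$ is a non-zero multiple of $H^{-1}w\wedge Hw$. Unless the centres form a regular simplex, it vanishes on no open set. Theorem~\ref{thm:motion}(a) then applies to every ball in every admissible domain $\Omega$.

\section{Uniform approximation of the Pareto front}\label{sec:new}

We turn to the rule (D). For a smooth function $\Phi$ on the objective space, \eqref{eq:g} gives
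\begin{equation}\label{eq:mirror}
H^{-1}\nabla_\lambda(\Phi\circ y)=-\Pi_\lambda\nabla\Phi(y).
\end{equation}
Hence \eqref{eq:dyn} with the force (D) is the gradient flow $\dot\lambda^k=-H(\lambda^k)^{-1}\nabla_{\lambda^k}\mathcal E$ of
\[
\mathcal E=\frac1{2Kr^n}\sum_{k,\ell}\e^{-|y^k-y^\ell|^2/r^2}+r\sum_kb(\lambda^k).
\]

\begin{remark}
For two objectives, a force along differences of outcomes was proposed in \cite[(3.7)]{BHP}. The oblique projection $\Pi_\lambda$ gives it a gradient structure, of mirror descent type, for weighted sums with any $p$. The pair force uses only weights and outcomes. If the region of interest is prescribed in the objective space, $\phi=\Phi\circ y$, then by \eqref{eq:mirror} the wall does not need derivatives of $f$ either. Otherwise $H$ is needed in the wall term.
\end{remark}

A gradient flow may stop at a poor critical point, so the gradient structure does not by itself give uniformity. Lemma~\ref{lem:main} excludes oscillations on the scale $r$. To exclude them on all scales between $r$ and $1$ we use a version of Allard's strong constancy lemma \cite{All}. We include the short proof, in the form familiar from \cite{DPR}.

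\begin{lemma}\label{lem:allard}
Let $U_j\ge0$ be bounded in $L^1(\Omega)$. Suppose that for every ball $O\Subset\Omega$
\[
\sup\Big\{\Big|\int U_j\dv\xi\Big|:\ \xi\in C_c^\infty(O;\rr^n),\ \|D\xi\|_\infty\le1\Big\}\to0 .
\]
Then a subsequence converges in $L^1_{\rm loc}(\Omega)$ to a constant.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, $\nabla U_j=\dv E_j$ in $O$, with matrix-valued measures $E_j$ whose total variation tends to zero. After a slight mollification we may assume that $U_j$ and $E_j$ are smooth. Let $0\le\chi\in C_c^\infty(O)$ and let $N$ be the Newtonian kernel. Then
\[
\chi U_j=N*\dv\dv(\chi E_j)+\nabla N*\big(U_j\nabla\chi-E_j\nabla\chi\big).
\]
The first term tends to zero in distributions. It also tends to zero in measure, by the weak $(1,1)$ estimate for singular integrals \cite[Chapter~II]{Ste}. The second term is precompact in $L^1_{\rm loc}$, because $\nabla N\in L^1_{\rm loc}$. So a subsequence of $\chi U_j$ converges, in measure and in distributions, to one integrable function. As $\chi U_j\ge0$, Scheff\'e's lemma gives convergence in $L^1$. A diagonal argument yields a limit in $L^1_{\rm loc}(\Omega)$, and its gradient vanishes.
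\end{proof}

\begin{theorem}[Uniform approximation]\label{thm:uniform}
Let (A1)--(A3) hold, let $f$ and $\phi$ be real analytic, and let the force be (D). For every $\eps>0$ there are $r_0,N_0>0$ with the following property. If $r\le r_0$ and $K\ge N_0r^{-n}$, then every solution of \eqref{eq:dyn} converges to an equilibrium, and for almost every initial state this equilibrium satisfies
\[
\|u-u_*\|_{L^2}\le\eps .
\]
In particular, as $r\to0$ and $Kr^n\to\infty$, the measures $\frac1K\sum_k\delta_{y^k(\infty)}$ obtained from regular initial states converge weakly to the normalized surface measure on $y(\Omega)$.
\end{theorem}

\begin{proof}
The energy $\mathcal E$ is analytic near the compact set $\Om^K$, and $H^{-1}$ is uniformly positive definite. By \L ojasiewicz's theorem, a bounded trajectory of such a gradient flow converges to a critical point; see \cite{AMA}. Its only long-time average is the evaluation at this point. It thus suffices to show $u\to u_*$ in $L^2$ for the limit states of an admissible sequence, and we may pass to subsequences. By Lemma~\ref{lem:main} these states satisfy
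\begin{equation}\label{eq:crit}
\nabla\mathcal E=0,\qquad D=o(P),\qquad \frac1K\sum_k(b\,\phi)(\lambda^k)=o(P).
\end{equation}
Fix a small neighbourhood $\Omega^+$ of $\Om$ and set $U_j=u^2/(P\det g)$ on $\Omega^+$.

\emph{Step 1: force balance.} Let $\xi\in C_c^\infty(\Omega^+;\rr^n)$ vanish on $\partial\Omega$. Put $\tilde\xi=\xi/\sqrt{\det g}$ and $\zeta=Dy\,\tilde\xi$. The identity $\sum_k\tilde\xi(\lambda^k)\cdot\nabla_{\lambda^k}\mathcal E=0$ reads
\[
\frac1{K^2r^n}\sum_{k,\ell}\e^{-|y^k-y^\ell|^2/r^2}\,\frac{y^k-y^\ell}r\cdot\frac{\zeta(\lambda^k)-\zeta(\lambda^\ell)}r+\frac1K\sum_k(b\,\tilde\xi\cdot\nabla\phi)(\lambda^k)=0 .
\]
The second sum is $o(P)\|\xi\|_{C^1}$ by \eqref{eq:crit}. By \eqref{eq:taylor}, the first sum equals
\[
\big\langle\e^{-|z|_g^2}\,Dy\,z\cdot D\zeta\,z\big\rangle+O(r\|\xi\|_{C^2}P).
\]
The integral of this kernel over $z$ is
\[
\frac{\pi^{n/2}}{2\sqrt{\det g}}\;g^{ij}\partial_iy\cdot\partial_j\zeta=\frac{\pi^{n/2}}{2\det g}\,\dv\xi .
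\]
We apply Lemma~\ref{lem:pairs}(ii), with the entries of $D\zeta$ in the role of $\chi$. For each $\delta>0$ and all large $j$ it gives, uniformly in $\xi$,
\begin{equation}\label{eq:balance}
\Big|\int U_j\dv\xi\Big|\le\delta\|\xi\|_{C^1}+C_\delta\,r\,\|\xi\|_{C^2}.
\end{equation}

\emph{Step 2: convergence in the interior.} Let $\xi$ be supported in a ball $O\Subset\Omega$. Let $\xi_A$ be its convolution with a compactly supported mollifier at scale $Ar$, where $A$ is a fixed large number. Then $r\|\xi_A\|_{C^2}\le CA^{-1}\|\xi\|_{C^1}$ for large $j$. Moreover,
\[
\Big|\int U_j\dv(\xi-\xi_A)\Big|\le CAr\|\nabla U_j\|_{L^1(\Omega)}\|\xi\|_{C^1}\le CA\big(\sqrt{D/P}+r\big)\|\xi\|_{C^1}.
\]
Apply \eqref{eq:balance} to $\xi_A$, and let first $j\to\infty$, then $A\to\infty$, and then $\delta\to0$. This verifies the hypothesis of Lemma~\ref{lem:allard}. Along a subsequence, $U_j$ converges to a constant $c_1$ in $L^1_{\rm loc}(\Omega)$.

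\emph{Step 3: no mass at the wall.} Along a further subsequence, $U_j\dd\lambda$ converges weakly to a measure $U$ on $\Om$. By \eqref{eq:balance}, $\int\dv\xi\dd U=0$ whenever $\xi$ vanishes on $\partial\Omega$. Choose $\xi=\delta\,\vartheta(\phi/\delta)\nabla\phi$ near $\Om$, where $\vartheta\in C_c^\infty(\rr)$, $\vartheta(0)=0$ and $\vartheta'(0)=1$. As $\delta\to0$, the divergence converges boundedly on $\Om$ to $|\nabla\phi|^21_{\partial\Omega}$. Hence $U(\partial\Omega)=0$.

Steps 2 and 3 show that $u^2/P\to c_1\det g\,1_\Omega$ in $L^1(\rr^n)$. Since $\int u^2/P=1$, we have $c_1>0$. So $u/\sqrt P$ converges in $L^2$ to a positive multiple of $u_*$. Because $\int_{\Omega^+}u\to1=\int u_*$, it follows that $u\to u_*$ in $L^2$. The empirical measures of the weights have the same weak limit as $u$, and pushing them forward by $y$ gives the last assertion.
\end{proof}

\section{Conclusion and outlook}

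For generic convex problems with at least three objectives and many swarms within a short interaction range, repulsion along differences of weights neither settles nor becomes uniform at the scale of the interaction. The obstruction is local and is determined by the geometry of the front. Repulsion along projected differences of outcomes converges for analytic data, and almost every limit is close to uniform as soon as the range is small and the typical number of neighbours exceeds a constant.

Several questions remain open. For the rules (G) and (M) we have identified the limit of the time-averaged squared density. We expect the density itself to approach a multiple of $\sqrt\varpi$, but we have not proved this. The thresholds $r_0$ and $N_0$ come from a compactness argument and are not explicit. Our results also do not cover attractive forces, a hard projection in place of the wall, or swarms with finitely many particles and finite $\alpha$.

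\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{All} W. K. Allard. An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. \emph{Proc. Sympos. Pure Math.} 44 (1986), 1--28.

\bibitem{Bor} G. Borghi. Repulsion dynamics for uniform Pareto front approximation in multi-objective optimization problems. arXiv:2211.03378, 2022.

\bibitem{BHP} G. Borghi, M. Herty and L. Pareschi. An adaptive consensus based method for multi-objective optimization with uniform Pareto front approximation. arXiv:2208.01362, 2022.

\bibitem{DD} I. Das and J. E. Dennis. A closer look at drawbacks of minimizing weighted sums of objectives for Pareto set generation in multicriteria optimization problems. \emph{Struct. Optim.} 14 (1997), 63--69.

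\bibitem{DPR} G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. \emph{Ann. of Math.} 184 (2016), 1017--1039.

\bibitem{Ehr} M. Ehrgott. \emph{Multicriteria Optimization}. Second edition, Springer, 2005.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{HS} D. P. Hardin and E. B. Saff. Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. \emph{Adv. Math.} 193 (2005), 174--204.

\bibitem{IK} J. H. Irving and J. G. Kirkwood. The statistical mechanical theory of transport processes. IV. \emph{J. Chem. Phys.} 18 (1950), 817--829.

\bibitem{SURF} L. Jiang, C. Huang and L. Chen. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026.

\bibitem{SURFACE} L. Jiang, P. Sattigeri and L. Chen. SURFACE: Preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484, 2026.

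\bibitem{KST} K. Klamroth, M. Stiglmayr and C. Totzeck. Consensus-based optimization for multi-objective problems: A multi-swarm approach. arXiv:2211.15737, 2022.

\bibitem{LM} P.-L. Lions and S. Mas-Gallic. Une m\'ethode particulaire d\'eterministe pour des \'equations diffusives non lin\'eaires. \emph{C. R. Acad. Sci. Paris S\'er. I} 332 (2001), 369--376.

\bibitem{Oel} K. Oelschl\"ager. Large systems of interacting particles and the porous medium equation. \emph{J. Differential Equations} 88 (1990), 294--346.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27 (2017), 183--204.

\bibitem{Rue} D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. \emph{J. Stat. Phys.} 85 (1996), 1--23.

\bibitem{Ste} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

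\bibitem{TTS} Two-time-scale weight adaptation and evolutionary genome search for Pareto front coverage. Preprint, arXiv:2612.26415, 2026.

\end{thebibliography}

\end{document}
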